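# The exact limit of boundary approximation by normalized exponential neural network operators on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** On an interval, Jiang's normalized exponential neural network operators resolve the scale $n^{-p}$ at the endpoints with $n+1$ neurons for every $p\ge1$, while polynomials stop at $p=2$. We determine how much of this advantage survives on a bounded $C^2$ domain in $\mathbb R^d$, for $d\ge2$ and $p\ge2$. First, we construct operators that satisfy the corresponding pointwise and global estimates with $O(n^d+n^\kappa)$ neurons, where $\kappa=(d-1)p/2+p/(2p-1)$. Second, we show that no choice of nodes and steepness lowers this order. Hence $O(n^d)$ neurons suffice exactly when $p\le p_d$, where $p_d>2$ is explicit. In the plane, $p_2=(7+\sqrt{17})/4$. Finally, for a fixed Hölder function, we extend the lower bound with exponent $\kappa$, up to logarithms, to networks with free centers and free coefficients of polynomial size.

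**Keywords:** neural network operators; lower bounds; boundary estimates; smooth domains; number of neurons

**Mathematics Subject Classification:** 41A25, 41A30, 41A36, 41A63

## 1. Introduction

A basic question about feed-forward neural networks is how many neurons a prescribed accuracy requires. We study it for the activation functions used by Cao, Zhang and He [1],

$$g_k(x):=\frac{e^{-A|x-x_k|}}{\sum_{i=1}^Me^{-A|x-x_i|}},\qquad k=1,\dots,M. \tag{1.1}$$

Here $|\cdot|$ is the Euclidean norm in $\mathbb R^d$, $X=(x_1,\dots,x_M)$ is a system of nodes, not necessarily distinct, and $A>0$ is the steepness. The associated operator with $M$ neurons is

$$N(f,x):=\sum_{k=1}^Mf(x_k)g_k(x). \tag{1.2}$$

For $d=1$, Jiang [2] showed that graded nodes give a remarkable accuracy near the endpoints.

**Theorem 1.1** ([2]). *Let $p\ge1$ and $A=n^p$. Take $n+1$ nodes, symmetric about $0$, with $x_k=-1+(2k/n)^p$ for $0\le k\le n/2$. Put $\psi(x)=(1-x^2)^{1-1/p}$. Then, for $f\in C[-1,1]$,*

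$$|N(f,x)-f(x)|\le C_p\,\omega\Big(f,\frac{\psi(x)}n+\frac1{n^p}\Big),\qquad \|N(f)-f\|\le C_p\,\omega_\psi\Big(f,\frac1n\Big),$$

*where $\omega$ is the modulus of continuity and $\omega_\psi$ is the Ditzian–Totik modulus.*

As observed in [2], a theorem of Gopengauz [3] excludes the pointwise estimate for polynomials of degree $n$ when $p>2$. Since (1.1) is defined in every dimension, we ask how far this advantage extends to several variables.

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be the closure of a bounded connected open set with $C^2$ boundary $\Gamma$. Let $t(x)$ be the signed distance to $\Gamma$, positive inside $\Omega$. Define

$$s(x):=\max\{t(x),0\}^{1/p},\qquad \rho_p(x,z):=|x-z|+|s(x)-s(z)|,$$

$$\omega_{[p]}(f,\delta):=\sup\{|f(x)-f(z)|:x,z\in\Omega,\ \rho_p(x,z)\le\delta\},\qquad \Delta_n(x):=\frac{s(x)^{p-1}}n+\frac1{n^p}.$$

The metric $\rho_2$ is the one that governs polynomial approximation. The following theorem was announced in the plane by Ivanov [4] and proved by Dai and Prymak [5, Corollary 1.14].

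**Theorem 1.2** ([5]). *For $f\in C(\Omega)$ and $n\ge1$, there is a polynomial $P$ of degree at most $n$ with $\|f-P\|\le C\omega_{[2]}(f,C/n)$.*

These polynomials have $O(n^d)$ coefficients. The counterparts on $\Omega$ of the two estimates in Theorem 1.1 are

$$|N(F\circ t,x)-F(t(x))|\le K\omega(F,\Delta_n(x))\quad\text{for all }F\in C(t(\Omega)),\ x\in\Omega, \tag{1.3}$$

$$\|N(f)-f\|\le K\omega_{[p]}(f,1/n)\quad\text{for all }f\in C(\Omega). \tag{1.4}$$

As with polynomials, the extra accuracy is required only in the normal direction. For every $p$, the domain can be covered by $O(n^d)$ balls of $\rho_p$-radius $1/n$. One might therefore expect $O(n^d)$ neurons to suffice for every $p$. Our main result shows that they do not. Put

$$\kappa(p):=\frac{(d-1)p}2+\frac p{2p-1},\qquad p_d:=\frac{5d-3+\sqrt{9d^2-14d+9}}{4(d-1)}.$$

**Theorem 1.3.** *Let $d\ge2$ and $p\ge2$, and let the nodes in $\Omega$ and the steepness be chosen freely for each $n$.*

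*(i) For every sufficiently large fixed $K$, the least number of neurons of an operator (1.2) satisfying (1.4) has the exact order $n^{\max\{d,\kappa(p)\}}$ as $n\to\infty$.*

*(ii) If $p\le p_d$, then (1.3) and (1.4) can both be achieved with $O(n^d)$ neurons and a fixed $K$. If $p>p_d$, then neither can.*

The first term of $\kappa(p)$ comes from curvature. It is the classical exponent for approximating a convex body by polytopes within $n^{-p}$ (see [6, 7]). The second term comes from the Euclidean distance in (1.1). The dense tangential spacing required at the boundary can be relaxed only slowly, so it must persist through about $n^{p/(2p-1)}$ layers of nodes.

Boundary effects for shallow ReLU networks under weighted coefficient constraints are studied in [8, 9]. Anisotropic Voronoi cells are usually obtained by changing the distance (see, e.g., [10]), which (1.1) does not allow. We know of no earlier multivariate estimate with $p>2$ for the operators (1.2), and of no earlier lower bound of the present kind.

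Below, $\|\cdot\|$ is the uniform norm on $\Omega$. The positive constants $c,C$ may depend on $\Omega$ and on the fixed parameters $p,a,K,\alpha$. We write $U\sim V$ if $cV\le U\le CV$.

Section 2 constructs the operators, and Section 3 proves the matching lower bound. Both sections also determine the effect of restricting the steepness. Section 4 treats free centers and coefficients, and Section 5 lists some values of the exponents.

## 2. Neural network operators on smooth domains

Let $\nu$ be the inward unit normal on $\Gamma$. We use standard facts about $C^2$ boundaries (see [11, Section 14.6]). For some $b\in(0,1]$, the map $(y,\theta)\mapsto y+\theta\nu(y)$ is bi-Lipschitz from $\Gamma\times[0,2b]$ onto $\{0\le t\le2b\}$, and $t(y+\theta\nu(y))=\theta$. The function $t$ is $1$-Lipschitz, and it is $C^2$ on $\{|t|\le2b\}$. Hence

$$|t(x)-\theta-(x-z)\cdot\nu(y)|\le C_0|x-z|^2\quad\text{for }z=y+\theta\nu(y),\ 0\le\theta\le b,\ x\in\mathbb R^d. \tag{2.1}$$

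Replacing $\theta$ by $b(\theta/b)^{1/p}$ for $\theta\le b$, and fixing all other points, gives a bi-Lipschitz map of $(\Omega,\rho_p)$ onto $(\Omega,|\cdot|)$. Any two points of $\Omega$ are joined in $\Omega$ by a curve of length comparable to their distance. Subdividing such curves yields

$$\omega_{[p]}(f,\lambda\delta)\le C(1+\lambda)\omega_{[p]}(f,\delta),\qquad\lambda,\delta>0. \tag{2.2}$$

We write $r(x):=\min_k|x-x_k|$, so that

$$g_k(x)\le e^{-A(|x-x_k|-r(x))}. \tag{2.3}$$

Fix $p\ge2$ and a steepness exponent $a\in(p,\infty]$, finite in this section. Set

$$\ell:=\max\Big\{\frac p2,\,2p-a\Big\},\qquad j_*:=n^{\frac{2(p-\ell)}{2p-1}},\qquad \kappa(p,a):=(d-1)\ell+\frac{2(p-\ell)}{2p-1}. \tag{2.4}$$

Then $1\le\ell<p$, and $\kappa(p,a)=\kappa(p)$ for $a\ge3p/2$.

Let $n$ be large and $J:=\lfloor nb^{1/p}\rfloor$. The depth, thickness and tangential spacing of the $j$-th layer are

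$$t_j:=\Big(\frac jn\Big)^p,\qquad \tau_j:=\frac{(j+1)^{p-1}}{n^p},\qquad L_j:=\min\Big\{\frac1n,\ \frac{\max\{j,j_*\}^{p-1/2}}{n^p}\Big\}.$$

We have $t_{j+1}-t_j\sim\tau_j\sim\tau_{j+1}$. The sequence $L_j$ is nondecreasing, $L_{2j}\le CL_j$, and $L_j=n^{-\ell}$ for $j\le j_*$. Checking $j\le j_*$ and $j>j_*$ separately gives, for $0\le j\le J$,

$$\tau_j\le CL_j,\qquad L_j^2\le\tau_j,\qquad L_j\le n^a\tau_j^2,\qquad L_j^2\le j\tau_j^2\ \text{ if }j\ge j_*. \tag{2.5}$$

The nodes will lie on columns that start at $\Gamma$ and merge gradually. Put $j_m:=2^m\lceil j_*\rceil$ for $m=0,1,\dots$, stopping when $j_m\ge J$. Starting from the last index, choose maximal $L_{j_m}$-separated sets $Z_m\subset\Gamma$ with $Z_{m+1}\subset Z_m$.

Join each $y\in Z_m$ to a nearest point of $Z_{m+1}$ by a curve $\gamma_{m,y}:[0,1]\to\Gamma$ of speed at most $CL_{j_m}$. Define

$$Y_j:=Z_0\quad(j\le j_0),\qquad Y_j:=\Big\{\gamma_{m,y}\Big(\frac{j-j_m}{j_m}\Big):y\in Z_m\Big\}\quad(j_m\le j\le j_{m+1}).$$

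The definitions agree at the indices $j_m$. The sets have the following properties.

(Y1) Every point of $\Gamma$ is within $CL_j$ of $Y_j$.

(Y2) $\#Y_j\le CL_j^{1-d}$, and a ball of radius $\lambda L_j$ contains at most $C(1+\lambda)^d$ points of $Y_j$.

(Y3) The Hausdorff distance between $Y_j$ and $Y_{j+1}$ is at most $C\tau_j^2/L_j$.

Indeed, $Y_j$ is obtained by moving the points of $Z_m$ by at most $CL_j$, which gives (Y1) and (Y2). The distance in (Y3) is zero for $j<j_0$. Otherwise it is at most $CL_j/j$, and (2.5) applies.

Let $X_n$ consist of the layers $\{y+t_j\nu(y):y\in Y_j\}$, $0\le j\le J$, together with a maximal $1/n$-separated subset of $\{t\ge b\}$.

**Theorem 2.1.** *Let $p\ge2$ and $p<a<\infty$. For all sufficiently large $n$,*

$$\#X_n\le C\big(n^d+n^{\kappa(p,a)}\big). \tag{2.6}$$

*The operator (1.2) with nodes $X_n$ and any $A\ge n^a$ satisfies (1.3) and (1.4), with $K$ depending only on $\Omega$, $p$ and $a$.*

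*Proof of (2.6).* Since $(p-\frac12)(d-1)>1$, property (Y2) gives

$$\#X_n\le Cn^d+Cn^{(d-1)\ell}\sum_{j\ge0}\Big(\frac{j_*}{\max\{j,j_*\}}\Big)^{(p-1/2)(d-1)}\le C\big(n^d+j_*n^{(d-1)\ell}\big).$$

By (2.4), this is (2.6). □

*Proof of (1.3) and (1.4).* Both moduli satisfy an inequality of the form (2.2). It is therefore enough to prove that, for $x\in\Omega$,

$$\sum_kg_k(x)\rho_p(x,x_k)\le\frac Cn,\qquad \sum_kg_k(x)|t(x)-t(x_k)|\le C\Delta_n(x). \tag{2.7}$$

Call a node $z$ *near* if $|x-z|\le r(x)+n^{-\ell}$. By (2.3) and (2.6), the other nodes have total weight at most $\#X_n\exp(-n^{a-\ell})\le Cn^{-p}$. They can thus be ignored in (2.7). Since $r(x)\le C/n$, all near nodes are within $C/n$ of $x$.

**Case 1.** $t(x)\ge b/2$. Then $\Delta_n(x)\ge c/n$ and $\rho_p(x,z)\le C|x-z|$, so (2.7) follows.

**Case 2.** $t(x)<b/2$, say $t_j\le t(x)<t_{j+1}$. By (Y1) and (2.5), $r(x)\le CL_j$. Every near node therefore belongs to a layer, say $z=y+t_i\nu(y)$, and satisfies $|x-z|\le CL_j$.

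We first check that $L_i\sim L_j$. Put $\bar t_j:=\max\{t_j,(j_*/n)^p\}$, so that $L_j\le j_*^{-1/2}\bar t_j$. Since $j_*\to\infty$,

$$|\bar t_i-\bar t_j|\le|t_i-t_j|\le CL_j\le\bar t_j/2$$

for large $n$. Hence $L_i\sim L_j$. By (Y2), each layer contains at most $C$ near nodes.

Suppose that $|i-j|\ge2$, and let $i'=i\pm1$ be the index closer to $j$. By (Y3), layer $i'$ contains a node $z'$ with

$$z'-z=(t_{i'}-t_i)\nu(y)+w,\qquad |w|\le C\tau_i^2/L_i\le C\tau_i.$$

By (2.1) and $L_i^2\le\tau_i$,

$$(x-z)\cdot\nu(y)=t(x)-t_i+O(\tau_i).$$

The number $t(x)-t_i$ has the same sign as $t_{i'}-t_i$. Its modulus is at least $c(|i-j|-1)\tau_i$, because $u^p-v^p\ge(u-v)u^{p-1}$ for $u\ge v\ge0$. Also, $|(x-z)\cdot w|\le C\tau_i^2$. Consequently,

$$|x-z|^2-|x-z'|^2=2(x-z)\cdot(z'-z)-|z'-z|^2\ge(c|i-j|-C)\tau_i^2.$$

If $|i-j|$ exceeds a suitable constant $m_0$, the right side is at least $\tau_i^2$. Then $z'$ is again near, and (2.5) gives

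$$|x-z|-|x-z'|\ge c\tau_i^2/L_i\ge cn^{-a}.$$

Iterating, we obtain $|x-z|-r(x)\ge cn^{-a}(|i-j|-m_0)$. By (2.3), the near nodes of layer $i$ have total weight at most $Ce^{-c|i-j|}$. These nodes satisfy

$$\rho_p(x,z)\le\frac{C(1+|i-j|)}n,\qquad |t(x)-t(z)|\le C(1+|i-j|)^p\tau_j.$$

Since $\tau_j\le C\Delta_n(x)$, summation over $i$ proves (2.7). □

## 3. Lower bounds for neural network operators

The nodes are now arbitrary points of $\Omega$. We keep the notation (2.4). When $a=\infty$, the condition $A\le n^a$ is void.

**Theorem 3.1.** *Let $p\ge2$, $p<a\le\infty$ and $K\ge1$. Let $n\ge1$ be real, $x_1,\dots,x_M\in\Omega$, and $0<A\le n^a$. If*

$$\sum_{k=1}^Mg_k(x)|s(x)-s(x_k)|\le\frac Kn\qquad\text{for all }x\in\Omega, \tag{3.1}$$

*then $M\ge cn^{\kappa(p,a)}$. The same bound holds if (3.1) is replaced by (1.3). If it is replaced by (1.4), then $M\ge c(n^d+n^{\kappa(p,a)})$.*

**Remark 3.1.** (1) The univariate choice $A=n^p$ is not steep enough in several variables. Indeed, $\kappa(p,a)\to(d-1)p$ as $a\downarrow p$. With this choice, $O(n^d)$ neurons achieve no $p>2$. For $d\ge3$, they do not even achieve $p=2$.

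(2) We have $\kappa(p,a)>\kappa(p)$ for $a<3p/2$. Hence, for $p\ge p_d$, the least steepness exponent that allows the optimal order of $M$ is $3p/2$.

(3) The theorem does not extend to the cube. On the product of $d$ copies of the grid in Theorem 1.1, nearest nodes are found coordinatewise. They lie within $\rho_p$-distance $C/n$ of the given point. For large $A$, (3.1) then holds with $(n+1)^d$ neurons for every $p$.

*Proof of Theorem 3.1.* Assume (3.1). We may suppose that $n$ is large and that $M\le n^{\kappa(p,a)}$. Put

$$L:=n^{-\ell},\qquad S:=j_*/n=n^{-\frac{2\ell-1}{2p-1}},\qquad T:=S^p.$$

Since $1\le\ell<p$,

$$S^{2p-1}/n=L^2,\qquad T^2\le L\le T. \tag{3.2}$$

Let $v:=\sum_ks(x_k)g_k$. By (3.1), $|v-s|\le K/n$ on $\Omega$.

**Step 1. The steepness is large.** Take $y\in\Gamma$ and $x=y+(4K/n)^p\nu(y)$. Since $g_k(x)\le e^{2A|x-y|}g_k(y)$,

$$3K/n\le v(x)\le e^{2A(4K/n)^p}v(y)\le e^{2A(4K/n)^p}K/n.$$

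Thus $A\ge cn^p$ and $AL\ge cn^{p-\ell}$. For large $n$ and all $x$, (2.3) gives

$$\sum_{k:\,|x-x_k|>r(x)+L}g_k(x)\le Me^{-AL}\le L\le\frac14. \tag{3.3}$$

**Step 2. The nodes are dense at a curved part of the boundary.** There are a nonempty relatively open set $\Gamma_0\subset\Gamma$ and $c_0>0$ such that

$$(z-y)\cdot\nu(y)\ge c_0|z-y|^2,\qquad y\in\Gamma_0,\ z\in\Omega. \tag{3.4}$$

To see this, let $y_0$ be a point of $\Omega$ farthest from the origin. Then $\Omega$ lies in a ball whose boundary touches $\Gamma$ at $y_0$. In a neighborhood $V$ of $y_0$, the domain is therefore the epigraph of a function with uniformly positive definite Hessian. This gives (3.4) for $y,z\in V$. For $z\in\Omega\setminus V$ we have $(z-y_0)\cdot\nu(y_0)\ge c$, and such a bound persists for $y$ close to $y_0$. We may assume that $c_0\operatorname{diam}\Omega\le1/4$.

We claim that

$$r(y)\le CL,\qquad y\in\Gamma_0. \tag{3.5}$$

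Suppose that $R:=r(y)>0$. Write $x_k=y+r_ke_k$ with $r_k\ge R$ and $|e_k|=1$. Set

$$\sigma:=R\min\Big\{\frac12,\frac{c_0}{2C_0}\Big\},\qquad \beta:=(1+A\sigma)^{-1/2},\qquad G:=\Big\{\xi\in\mathbb S^{d-1}:\xi\cdot\nu(y)\ge c_0R+\frac\beta4\Big\}.$$

By (2.1),

$$t(y+\sigma\xi)\ge c(R^2+R\beta),\qquad\xi\in G. \tag{3.6}$$

In particular, these points belong to $\Omega$.

For a unit vector $\xi$, we have $|y+\sigma\xi-x_k|^2=(r_k-\sigma)^2+r_k\sigma|\xi-e_k|^2$. The sum $|y+\sigma\xi-x_k|+r_k-\sigma$ lies between $r_k$ and $2r_k$. Hence

$$\frac\sigma2|\xi-e_k|^2\le|y+\sigma\xi-x_k|-r_k+\sigma\le\sigma|\xi-e_k|^2. \tag{3.7}$$

The cap $G$ has angular radius at least $\pi/3>\beta$. By (3.4), $e_k\cdot\nu(y)\ge c_0R$, so $e_k$ is within $C\beta$ of $G$. Thus $G$ contains a cap of angular radius $\beta$ on which $|\xi-e_k|\le C\beta$. We use (3.7), integrating over this small cap for a lower bound and over the whole sphere for an upper bound. This gives

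$$\int_Ge^{-A|y+\sigma\xi-x_k|}\,d\xi\sim\beta^{d-1}e^{A\sigma}e^{-A|y-x_k|},$$

with constants depending only on $d$. Therefore

$$\min_{\xi\in G}v(y+\sigma\xi)\le\frac{\sum_ks(x_k)\int_Ge^{-A|y+\sigma\xi-x_k|}\,d\xi}{\sum_k\int_Ge^{-A|y+\sigma\xi-x_k|}\,d\xi}\le Cv(y)\le\frac Cn.$$

Since $s\le v+K/n$, it follows from (3.6) that

$$R^2+R(1+AR)^{-1/2}\le Cn^{-p}.$$

The first term gives $R\le Cn^{-p/2}$. The second gives $R\le Cn^{-p}$ if $AR\le1$, and $R\le CAn^{-2p}$ otherwise. For finite $a$, we thus also have $R\le Cn^{a-2p}$. This proves (3.5).

**Step 3. The density persists down to depth $T$.** We claim that

$$r(y+\theta\nu(y))\le CL,\qquad y\in\Gamma_0,\ 0\le\theta\le T. \tag{3.8}$$

Write $x=y+\theta\nu(y)$, and consider the usual smoothed minimum

$$\varphi(\theta):=-\frac1A\log\sum_ke^{-A|x-x_k|}.$$

By (3.3), $\log M\le AL$. Hence $r(x)-L\le\varphi(\theta)\le r(x)$.

Suppose that $r(x)>L$. Differentiation and (2.1) give

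$$|\varphi'(\theta)|\le\sum_kg_k(x)\Big(\frac{|t(x)-t(x_k)|}{|x-x_k|}+C_0|x-x_k|\Big).$$

Put $\mu_k:=|s(x)-s(x_k)|$, and note that $s(x)\le S$. If $\mu_k\le S$, then $|t(x)-t(x_k)|\le CS^{p-1}\mu_k$. If $\mu_k>S$, the quotient above is at most $1\le T/L\le S^{p-1}\mu_k/L$. In both cases, the quotient is at most $CS^{p-1}\mu_k/L$.

Next, (3.3) and (3.5) give $\sum_kg_k(x)|x-x_k|\le r(x)+CL\le CT$. By (3.1) and (3.2),

$$|\varphi'(\theta)|\le C\Big(\frac{S^{p-1}}{nL}+T\Big)\le\frac{CL}T.$$

Integrate from the last preceding parameter at which $r\le L$, or from $0$ if there is none. At that parameter $\varphi\le CL$, and (3.8) follows.

**Step 4. Counting the nodes.** Let $x$ be one of the points in (3.8). By (3.1), the nodes with $|s(x)-s(x_k)|>2K/n$ have total weight at most $1/2$. By (3.3) and (3.8), some node therefore satisfies

$$|x-x_k|\le CL,\qquad |s(x)-s(x_k)|\le2K/n.$$

Apply this to the points $y+(5Kj/n)^p\nu(y)$, where $j$ is an integer with $0\le j\le j_*/(5K)$ and $y$ runs over a maximal $C'L$-separated subset of $\Gamma_0$. If $C'$ is large, different points give different nodes. Hence

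$$M\ge cj_*L^{1-d}=cn^{\kappa(p,a)}.$$

**Step 5. The hypotheses (1.3) and (1.4).** Applying (1.3) to $F(\theta)=|\theta-t(x)|$ gives

$$\sum_kg_k(x)|t(x)-t(x_k)|\le K\Delta_n(x).$$

If $s(x)\ge1/n$, use $|s(x)-s(x_k)|\le|t(x)-t(x_k)|/s(x)^{p-1}$. If $s(x)<1/n$, use $|s(x)-s(x_k)|\le|t(x)-t(x_k)|^{1/p}$ and Jensen's inequality. In both cases, (3.1) follows with $2K$ in place of $K$.

Applying (1.4) to $f=|s(\cdot)-s(x)|$ gives (3.1) directly. Applying it to $f=r$, for which $N(f)=0$, gives $r\le K/n$ on $\Omega$. A comparison of volumes then yields $M\ge cn^d$. □

*Proof of Theorem 1.3.* Use Theorem 2.1 with $a=3p/2$ and Theorem 3.1 with $a=\infty$. This proves (i). The function $\kappa(p)$ is increasing on $[2,\infty)$, and $\kappa(2)=d-1/3$. The equation $\kappa(p)=d$ is equivalent to

$$2(d-1)p^2-(5d-3)p+2d=0,$$

whose larger root is $p_d$. This proves (ii). □

## 4. Neural networks with free centers and coefficients

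The preceding proof used positivity, and its nodes had to serve all functions at once. We now let the centers, the steepness and the signed coefficients depend on the target function. The centers may lie outside $\Omega$.

**Theorem 4.1.** *Let $p\ge2$ and $0<\alpha<1$. There is $f\in C(\Omega)$, with $\omega_{[p]}(f,\delta)\le C\delta^\alpha$ for all $\delta>0$, such that*

$$\Big\|f-\sum_{k=1}^Mc_kg_k\Big\|\ge c\,M^{-\alpha/\kappa(p)}\big(\log(BM)\big)^{-2\alpha/(1-\alpha)} \tag{4.1}$$

*for all $M\ge2$, $B\ge1$, $A>0$, $x_k\in\mathbb R^d$ and $c_k\in[-B,B]$.*

**Remark 4.1.** For $p\ge p_d$, Theorem 2.1 approximates this $f$ within $CM^{-\alpha/\kappa(p)}$, using at most $M$ neurons and coefficients bounded by $\|f\|$. So the exponent is exact in this range. It cannot be improved even with coefficients of size $\exp(M^{o(1)})$.

We first show that a network oscillates little between a point and its nearest center, however steep it is. The zeros are counted in the classical way, by Jensen's formula.

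**Lemma 4.1.** *Let $u=\sum_kc_kg_k$, let $z$ be a center nearest to $x\in\mathbb R^d$, and let $0<\varepsilon\le D$ and $\eta>0$. Suppose that $[z,x]$ contains $m\ge1$ nonoverlapping closed segments, on each of which $\max u\ge\eta$ and $\min u\le-\eta$. Suppose that all their points are at distance at least $\varepsilon$ from both $z$ and $x$, and at most $D$ from $x$. Then, with an absolute constant $C$,*

$$m\le C\log\frac{2D}\varepsilon\,\log\frac{2\sum_k|c_k|}\eta .$$

*Proof.* Put $R=|x-z|$ and $e=(x-z)/R$. For $0<\zeta<R$, define

$$H(\zeta):=\sum_kc_ke^{-A(|z+\zeta e-x_k|-\zeta)}.$$

This is $u(z+\zeta e)$ multiplied by a factor that is at least $1$, because $z$ is a center. We claim that $H$ extends holomorphically to the open disk $U$ with diameter $(0,R)$, and that $|H|\le\sum_k|c_k|$ there.

Fix $k$, and put $\gamma=(x_k-z)\cdot e$ and $\mu=|x_k-z|^2$. Then

$$|z+\zeta e-x_k|^2=P(\zeta):=\zeta^2-2\gamma\zeta+\mu.$$

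Since $z$ is nearest to $x$, we have $\mu\ge2\gamma R$.

Let $\zeta=\zeta_1+i\zeta_2\in U$, so that $|\zeta|^2<R\zeta_1$. The number $(\operatorname{Re}\sqrt{P(\zeta)})^2$ is the larger root of the quadratic

$$\lambda^2-\lambda\operatorname{Re}P(\zeta)-\tfrac14(\operatorname{Im}P(\zeta))^2.$$

At $\lambda=\zeta_1^2$, this quadratic equals

$$2\gamma\zeta_1|\zeta|^2-\mu\zeta_1^2-\gamma^2\zeta_2^2.$$

This value is nonpositive if $\gamma\le0$. If $\gamma>0$, it is at most $\zeta_1^2(2\gamma R-\mu)\le0$. So the larger root is at least $\zeta_1^2>0$. Hence $P$ omits $(-\infty,0]$ on $U$, and its principal square root satisfies $\operatorname{Re}(\sqrt{P(\zeta)}-\zeta)\ge0$. The claim follows.

The map $w=\log(\zeta/(R-\zeta))$ takes $U$ conformally onto the strip $|\operatorname{Im}w|<\pi/2$. Our segments satisfy $\max\{\varepsilon,R-D\}\le\zeta\le R-\varepsilon$. Their images therefore lie in a real interval of length at most $2\log(2D/\varepsilon)$. Cover this interval by consecutive unit intervals.

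If a unit interval contains the image of a segment, it contains a point $w_0$ with $|H|\ge\eta$. By Jensen's formula, $H$ has at most

$$\frac{\log(\sum_k|c_k|/\eta)}{\log(\pi/2)}$$

zeros in $|w-w_0|\le1$. Each segment has a zero in its interior, so this also bounds the number of images contained in that unit interval. Each division point is interior to at most one further image. Summation proves the lemma. □

*Proof of Theorem 4.1.* We use the Weierstrass function $W(\theta):=\sum_{j\ge0}q^{-j\alpha}\cos(q^j\theta)$, where $q$ is large in terms of $\alpha$. It is classical that $W$ is $\alpha$-Hölder on $\mathbb R$ and that

$$\max_IW-\min_IW\ge c_W|I|^\alpha\quad\text{for closed intervals }I\text{ with }0<|I|\le1. \tag{4.2}$$

To check (4.2), take the least $j$ with $2\pi q^{-j}\le|I|$. On a subinterval of length $2\pi q^{-j}$, the $j$-th term oscillates by $2q^{-j\alpha}$. The other terms together oscillate by at most

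$$q^{-j\alpha}\Big(\frac{2\pi}{q^{1-\alpha}-1}+\frac2{q^\alpha-1}\Big)\le q^{-j\alpha}.$$

Let $f:=W\circ s$, so that $\omega_{[p]}(f,\delta)\le C\delta^\alpha$. Put

$$h:=c_*M^{-1/\kappa(p)},\qquad Q:=\big\lceil C_*(\log(BM))^{2/(1-\alpha)}\big\rceil,\qquad \delta:=\frac h{Q+2},\qquad \eta:=\frac{c_W\delta^\alpha}6.$$

The small constant $c_*$ is fixed first, as required in Step 2. The large constant $C_*$ is then chosen in Step 1. Suppose that $u=\sum_kc_kg_k$ satisfies $\|f-u\|\le\eta$. We derive a contradiction, which proves (4.1).

**Step 1.** We show that

$$|s(x)-s(z)|\le h\quad\text{whenever }x\in\Omega\text{ and }z\text{ is a center nearest to }x. \tag{4.3}$$

Otherwise there is an interval $I$ of length $Q\delta$ between $s(x)$ and $s(z)$, at distance at least $\delta$ from both. Divide it into intervals $I_1,\dots,I_Q$ of length $\delta$. By continuity, $[z,x]$ contains nonoverlapping segments that $s$ maps onto $I_1,\dots,I_Q$. They lie in $\Omega$, since $s>0$ on them. They are at distance at least $\delta^p$ from $x$ and $z$, since $|s(x')-s(x'')|\le|x'-x''|^{1/p}$.

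Each interval $W(I_i)$ has length at least $c_W\delta^\alpha$. All of them lie in $W(I)$, which has length at most $C(Q\delta)^\alpha$. Hence some number $\lambda$ belongs to the middle thirds of at least $cQ^{1-\alpha}$ of them. On each corresponding segment, $u-\lambda$ takes a value at least $\eta$ and a value at most $-\eta$.

Now $u-\lambda=\sum_k(c_k-\lambda)g_k$, and $\sum_k|c_k-\lambda|\le CBM$. Lemma 4.1, with $\varepsilon=\delta^p$ and $D=1+\operatorname{diam}\Omega$, gives

$$C_*^{1-\alpha}(\log(BM))^2\le Q^{1-\alpha}\le C\big(\log(BM)+\log C_*\big)^2,$$

where $C$ does not depend on $C_*$. This is false for large $C_*$, so (4.3) holds.

**Step 2.** Let $X'$ be the system of centers that lie in $\Omega$. If $s(x)>h$, then by (4.3) all centers nearest to $x$ belong to $X'$. In particular, $X'$ is nonempty when $c_*<\max s$.

We claim that $|s(x)-s(z)|\le3h$ whenever $x\in\Omega$ and $z$ is nearest to $x$ within $X'$. By (4.3), we only need to exclude the case $s(x)\le h$, $s(z)>3h$. In that case, choose $x'\in[x,z]$ with $s(x')=2h$. The center $z$ is nearest to $x'$ within $X'$, and hence among all centers. This contradicts (4.3).

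Form new weights $g'_k$ from $X'$ with steepness $A'$. For $x_k\in X'$, the function $|x-x_k|-\operatorname{dist}(x,X')$ is positive on the compact set $\{x\in\Omega:|s(x)-s(x_k)|\ge4h\}$. By (2.3), $g'_k\to0$ uniformly on this set as $A'\to\infty$. For large $A'$, therefore,

$$\sum_{x_k\in X'}g'_k(x)|s(x)-s(x_k)|\le5h,\qquad x\in\Omega.$$

Theorem 3.1, with $a=\infty$, $K=1$ and $n=1/(5h)$, gives

$$M\ge c(5h)^{-\kappa(p)}=c(5c_*)^{-\kappa(p)}M.$$

Here $c$ depends only on $\Omega$ and $p$. For small $c_*$, this is a contradiction. □

## 5. Numerical values

Table 1 evaluates the formulas of Theorem 1.3. For example, on a disk, the estimate (1.4) with $p=3$ requires a number of neurons of exact order $n^{21/10}$.

**Table 1.** The critical value $p_d$ and the exponent $\max\{d,\kappa(p)\}$.

| | $p_d$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|---|
| $d=2$ | $(7+\sqrt{17})/4\approx2.781$ | $2$ | $21/10$ | $18/7$ | $55/18$ |
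| $d=3$ | $(3+\sqrt3)/2\approx2.366$ | $3$ | $18/5$ | $32/7$ | $50/9$ |
| $d=4$ | $(17+\sqrt{97})/12\approx2.237$ | $4$ | $51/10$ | $46/7$ | $145/18$ |

## 6. Conclusions

For $d\ge2$ and $p\ge2$, we have found the exact order of the number of neurons that the operators (1.2) need for the estimate (1.4) on a bounded $C^2$ domain. With $O(n^d)$ neurons they still go beyond the polynomial value $p=2$, but only up to $p_d$, and $p_d\to2$ as $d\to\infty$. For $p\ge p_d$, free centers and coefficients of size $\exp(M^{o(1)})$ do not improve the resulting exponent on the $\rho_p$-Hölder classes of order $\alpha<1$. We do not know whether completely unrestricted coefficients can do better.
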